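\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\MinPts}{\text{MinPts}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}

\title{DBSCAN Labels under Joint Differential Privacy:\\ A Sharp Threshold at Ratio 6 in General Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu and Yi showed that DBSCAN cluster labels cannot be published under differential privacy (DP). They publish regions of Euclidean space instead, with an additive error exponential in the dimension. We show that the labels can be delivered to their owners, in any metric space. We work under $(\eps,\delta)$-joint DP with $\delta>0$, where each of $n$ users receives only its own label and is protected against all the others together. Once $\MinPts$ exceeds a fixed polynomial in $\eps^{-1}\log(n/\delta)$, our mechanism achieves the sandwich quality guarantee with radius ratio $6$ and an additive error polynomial in the same quantity. It uses only pairwise distances, runs in $\tilde O(n^2)$ time, and has no dependence on the dimension or size of the space. The ratio is optimal: for $\eps\le1$ and $\delta\le1/n$, every fixed ratio below $6$ requires $\MinPts=\Omega(n^{1/3})$ in high-dimensional $\ell_\infty$. For constant $\eps$, we match this bound up to logarithmic factors at ratio $3$. The main tool is a jointly node-private partition of an arbitrary graph that, with high probability, separates its connected components and cuts every clique into polylogarithmically many pieces.
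\end{abstract}

\section{Introduction}

\subsection{DBSCAN}
DBSCAN~\cite{EKSX96} finds clusters by linking nearby points in dense regions. It needs nothing from the data but pairwise distances, so it applies to strings, trajectories and high-dimensional vectors as well as to points in the plane~\cite{MSD24}.

Let $(\mathcal L,\dist)$ be a metric space and $[n]$ a public set of users. A dataset $P$ assigns a point of $\mathcal L$ to some of the users, whom we call \emph{present}. The distance between two users is that between their points. Write $\B(u,r)$ for the set of present users at distance less than $r$ from $u$, including $u$, and put $f_r(u)=|\B(u,r)|$. Let $G_r$ be the graph joining two users whose distance is less than $r$. DBSCAN takes a radius $\alpha$ and an integer $\MinPts$, which we abbreviate to $m$. A user $u$ is \emph{$(\alpha,m)$-core} if $f_\alpha(u)\ge m$. The \emph{$(\alpha,m)$-clusters} are the connected components of the subgraph of $G_\alpha$ induced by these users.

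\subsection{Approximate DBSCAN}
A labeling gives each present user a nonnegative integer, with $0$ standing for noise. We measure its quality by the sandwich guarantee of Gan and Tao~\cite{GT15}, in the two-parameter form of Qiu and Yi~\cite{QY25}.

\begin{definition}[Sandwich Quality Guarantee]\label{def:sand}
Let $\rho\ge1$ and $0\le\tau<m$. A labeling is $(\rho,\tau)$-approximate if
\begin{enumerate}
\item the users of each $(\alpha,m)$-cluster share one nonzero label, and
\item the users with any given nonzero label lie in a single $(\rho\alpha,m-\tau)$-cluster.
\end{enumerate}
A mechanism is $(\rho,\tau;\beta)$-accurate if, on every dataset, its labeling is $(\rho,\tau)$-approximate with probability at least $1-\beta$.
\end{definition}

\subsection{DBSCAN under Joint Differential Privacy}
Early work on private DBSCAN~\cite{NLWJY18,JL19} aimed to compute labels from a perturbed distance matrix. Qiu and Yi~\cite{QY25} proved that a published label vector cannot be both private and accurate. They proposed to publish \emph{spans}, which are regions that cover the clusters and in which users can look up their own points. In the Euclidean cube $[0,1]^d$ they obtain, under pure DP,
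\[
\rho=3+\eta,\qquad \tau=O\Big(\big(1+8\sqrt d/\eta\big)^d\cdot\frac d\eps\log\frac d{\alpha\beta}\Big),
\]
and they show that $\rho\ge3$ is necessary. Their mechanism relies on a grid. Moreover, some dependence on the space is unavoidable for spans (Theorem~\ref{thm:span}). This leaves the original goal unresolved: can users learn their DBSCAN labels privately from distances alone, whatever the space?

The impossibility proof in~\cite{QY25} moves one user and inspects that same user's label. It does not apply when a label is shown only to its owner. The standard privacy notion for that situation is joint DP. Write $X\approx_{\eps,\delta}X'$ if $\Pr[X\in O]\le e^\eps\Pr[X'\in O]+\delta$ for every event $O$, and likewise with $X$ and $X'$ exchanged. Let $P-z$ be the dataset $P$ with user $z$ made absent.

\begin{definition}[Joint DP~\cite{KPRU14}]
A mechanism $\M$ with one output per present user is $(\eps,\delta)$-jointly differentially private (JDP) if $\M(P)_{-z}\approx_{\eps,\delta}\M(P-z)$ for every $P$ and every present $z$. Here $\M(P)_{-z}$ is the vector of outputs of all users other than $z$.
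\end{definition}

Thus a user is protected even if everybody else pools their points and labels. This is still a strong requirement. One user may lie near all the others and influence $n$ density tests, so independent noise on those tests has magnitude about $\sqrt n/\eps$. One user may also connect many clusters. Finally, a general metric space offers no small public set of candidate centers, and a data point used as a center can be exposed through the set of users who join it.

\subsection{Our Contributions}
For $n\ge4$, $0<\eps\le1$ and $0<\delta,\beta\le1/2$, our upper bounds are stated in terms of a parameter
\[
\Lambda=O\Big(\frac1\eps\cdot\log^2\frac n{\delta\beta}\cdot\log n\log\log n\Big),
\]
defined in Section~\ref{sec:pre}. It does not depend on the metric space or on $\alpha$.

\paragraph{(1) Approximation lower bounds (Section~\ref{sec:lower})}
For $\eps\le1$, $\delta\le1/n$ and failure probability $0.01$, every fixed ratio $\rho<6$ requires $m=\Omega(n^{1/3})$ in $\ell_\infty^n$. This holds for every $\tau<m$ and any running time. So general metrics have a second barrier, at twice the ratio found in~\cite{QY25}.

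\paragraph{(2) Ratio 6 in every metric space (Section~\ref{sec:upper})}
For every $m\ge\Lambda^9$ we give an $(\eps,\delta)$-JDP mechanism that is $(6,3\Lambda^2;\beta)$-accurate. It accesses the data only through distances and runs in $O(n^2\polylog n)$ time. To our knowledge, it is the first private DBSCAN mechanism with a sandwich guarantee in arbitrary metric spaces.

\paragraph{(3) The remaining ratios (Section~\ref{sec:upper})}
A variant has ratio exactly $3$ and $\tau=O(\Lambda^9n^{1/3}+\Lambda\sqrt m)$, provided $m\ge2\tau$. Together, these results determine for every fixed ratio how large $\MinPts$ has to be, up to polylogarithmic factors (Table~\ref{tab:main}).

\begin{table}[htbp]
\centering
\caption{The least $m$ for which $(\rho,m/2;0.01)$-accuracy is possible in every metric space under $(1,n^{-2})$-JDP, for fixed $\rho$ (Corollary~\ref{cor:table}). The first column follows from the argument of~\cite{QY25}.}\label{tab:main}
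\begin{tabular}{lccc}
\toprule
Ratio & $1\le\rho<3$ & $3\le\rho<6$ & $\rho\ge6$\\
\midrule
Least $\MinPts$ & $\Theta(n)$ & $\tilde\Theta(n^{1/3})$ & at most $\polylog n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{(4) A jointly private graph partition (Section~\ref{sec:partition})}
For any graph on the users, with no degree bound, we compute a partition that is JDP with respect to deleting a vertex. With probability $1-\beta$, no class meets two connected components and every clique meets at most $\Lambda^4$ classes. The partition uses no centers. Vertices fire at a rate exponential in their number of fired neighbors, so dense sets fire in very short bursts, and the time of a burst serves as a label.

\subsection{Other Related Work}
Joint DP was introduced by Kearns et al.~\cite{KPRU14}. Many JDP mechanisms publish a private ``billboard'' from which users compute their own outputs~\cite{HHRRW14}. Spans are a billboard in this sense. Our mechanism also sends confidential messages to individual users.

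The density tests in DBSCAN are approximate range counts. Huang and Yi~\cite{HY21} answer these privately with polylogarithmic error in constant dimension. In high-dimensional Euclidean space, Andoni et al.~\cite{AIMN23} and Aum\"uller et al.~\cite{ABS25} obtain an error that is a small power of $n$. These results do not address connectivity. FriendlyCore~\cite{TCKMS22} filters points of a general metric space by their neighbor counts, to isolate one cluster containing most of the data. Our density filter also uses neighbor counts and the fact that two large neighborhoods must intersect.

Under node privacy, reducing degrees is a standard way to control sensitivity~\cite{KNRS13}. That literature includes estimating the number of components~\cite{KRST23} and recovering communities in stochastic block models~\cite{KZ26}, where the output is public. Exponential clocks are used for non-private graph decomposition in~\cite{MPX13}, and sequential choices with exponential weights for private covering in~\cite{GLMRT10}. Our firing process resembles Rubin's exponential embedding of reinforced processes~\cite{Dav90}.

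Our lower bounds use fingerprinting~\cite{BUV14}, in the form of a score attack~\cite{CWZ23}, together with the two-point bridge of~\cite{QY25}. The bound for spans is a variant of known bounds for privately locating one cluster~\cite{PTU24}.

\section{Preliminaries}\label{sec:pre}
We rescale distances so that $\alpha=1$. Fix a sufficiently large absolute constant $C$, and set
\[
L=\lceil\log_2\log_2n\rceil,\quad T=20L\lceil\log_2n\rceil,\quad \eps_0=\frac\eps T,\quad \zeta=\frac{\min\{\delta,\beta\}}{4T},\quad \Lambda=\Big\lceil\frac C{\eps_0}\ln^2\frac n\zeta\Big\rceil .
\]
We write $x_+=\max\{x,0\}$. Running times are in the Real-RAM model, with unit cost for a distance evaluation, an elementary function, rounding, and a uniform, Gaussian or exponential sample.

Our mechanisms act on a \emph{state} $s$, consisting of a \emph{board} and one \emph{record} per present user. Initially the board is empty and each record holds its user's point. The state $s-z$ is $s$ without the record of $z$. A \emph{step} $F$ is a randomized map, defined on all states, that appends data to the board and the records. We call $F$ \emph{safe at $s$} if
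\[
F(s)-z\approx_{\eps_0,\zeta}F(s-z)\quad\text{for every present }z.
\]
The next lemma allows the privacy of a step to rely on the accuracy of earlier steps.

\begin{lemma}[Composition]\label{lem:comp}
Suppose a mechanism applies a fixed sequence of at most $T$ steps, and each user's output is a function of its record and the board. Suppose that on every dataset, with probability at least $1-T\zeta$, every step is safe at the state to which it is applied. Then the mechanism is $(\eps,\delta)$-JDP, and the board is $(\eps,\delta)$-DP in the ordinary sense.
\end{lemma}
\begin{proof}
Fix $P$ and $z$. Consider a hybrid process that runs on $P$ and shows $s-z$ after each step. The first time the coming step is unsafe at the current state $s$, the hybrid discards $z$ and continues from $s-z$.

Condition on the states shown so far, the last being $s'$. The law of the next state shown is a mixture, over the hidden part of the process, of laws that are $(\eps_0,\zeta)$-indistinguishable from $F(s')$. So the mixture is also $(\eps_0,\zeta)$-indistinguishable from $F(s')$. Privacy parameters add under adaptive composition~\cite{DR14}, so what the hybrid shows is $(\eps,T\zeta)$-indistinguishable from the run on $P-z$. The hybrid and the real run on $P$ differ with probability at most $T\zeta$. The real run, with the record of $z$ hidden, is therefore $(\eps,(1+e^\eps)T\zeta)$-indistinguishable from the run on $P-z$. Finally, $(1+e^\eps)T\zeta\le\delta$.
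\end{proof}

Whenever we maintain a set of users, membership is read from the user's own record and the board. In $s-z$, such a set is thus the same set with $z$ removed. We use three kinds of steps. Two are described here, and the third in Section~\ref{sec:avalanche}.

\paragraph{Estimating.}
Consider at most $n^2$ statistics of the state, each addressed to one user or to the board. They have \emph{spread} $D\ge1$ at $s$ if, for every $z$, passing to $s-z$ changes at most $D$ of the statistics not addressed to $z$, each by at most $1$. Given a public $D$, the step adds to each statistic independent Gaussian noise of standard deviation $2\sqrt{D\ln(1.25/\zeta)}/\eps_0$. By the Gaussian mechanism~\cite[Theorem~A.1]{DR14}, this noise makes any two vectors at Euclidean distance at most $\sqrt D$ $(\eps_0,\zeta)$-indistinguishable. So the step is safe whenever the spread is $D$. It \emph{succeeds} if all errors are at most $\Lambda\sqrt D$, which has probability at least $1-\zeta$ by a union bound.

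\paragraph{Naming.}
Given a partition of some of the users, choose a uniformly random injection from its parts to $[n]$, and write the name of each part in the records of its members. A restriction of a uniform injection is uniform. So the step is safe whenever, for every $z$, the partition at $s-z$ is the restriction of the one at $s$. It always succeeds. Unused names stand for empty parts.

\medskip
We say that a sequence of steps \emph{ensures} a property if each step is safe provided all earlier steps succeeded, and the property holds provided all steps succeeded.

\section{Lower Bounds}\label{sec:lower}
We start with a fingerprinting lemma for a tight cluster at an unknown position. For $\gamma>0$, let $\varphi(x)=\gamma^{-1}\cos^2(\pi x/2\gamma)$ on $[-\gamma,\gamma]$ and $\varphi(x)=0$ elsewhere. A \emph{cloud} around $\mu\in\mathbb R^d$ consists of $m$ points $\mu+\xi_1,\dots,\mu+\xi_m$, where the coordinates $\xi_{ij}$ are independent with density $\varphi$.

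\begin{lemma}\label{lem:fp}
Let $Y\in\{0,1\}^d$ be computed from a cloud around $\mu\in[a,b]^d$ by an algorithm that is $(1,\delta)$-DP under deletion of a point, with $\delta\le d^{-1/2}$. Suppose that for each $j$, and all values of the other coordinates of $\mu$, the mean of $Y_j$ at $\mu_j=b$ exceeds its mean at $\mu_j=a$ by at least $c>0$. Then
\[
m\ge\frac{c\gamma\sqrt d}{12(b-a)}.
\]
\end{lemma}
\begin{proof}
The density $\varphi$ is continuously differentiable and compactly supported. Its score $\psi=-\varphi'/\varphi$ has mean $0$ and variance $(\pi/\gamma)^2$ under $\varphi$. Differentiating under the integral gives $\partial\E[Y_j]/\partial\mu_j=\sum_i\E[Y_j\psi(\xi_{ij})]$. Now draw $\mu$ uniformly from $[a,b]^d$, and let $Z_i=\sum_jY_j\psi(\xi_{ij})$. Integrating each derivative over $\mu_j$ yields
\[
\sum_{i=1}^m\E[Z_i]\ge\frac{cd}{b-a}.
\]
Let $Y'$ be the output without point $i$, and let $Z_i'=\sum_jY'_j\psi(\xi_{ij})$. Since $Y'$ is independent of $\xi_i$, we have $\E[Z_i'^2]\le d(\pi/\gamma)^2$. For fixed $\mu$ and $\xi$, the quantity $|Z_i|$ is a nonnegative function of $Y$ bounded by $\sum_j|\psi(\xi_{ij})|$. Privacy therefore gives
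\[
\E|Z_i|\le e\,\E|Z_i'|+\delta\sum_j\E|\psi(\xi_{ij})|\le\frac\pi\gamma\big(e\sqrt d+\delta d\big)\le\frac{12\sqrt d}\gamma .
\]
The two displays imply the claim.
\end{proof}

A first consequence is that spans cannot work in all metric spaces. We need only two properties of the $(\rho,\tau)$-approximate spans of~\cite{QY25}: they cover the core points, and they lie within distance $\rho$ of the data.

\begin{theorem}\label{thm:span}
Let $\rho\ge1$, $m\le n$ and $\delta\le d^{-1/2}$. If a $(1,\delta)$-DP mechanism in $\ell_\infty^d$ outputs spans with these two properties with probability at least $0.9$ on every dataset, then $m=\Omega(\sqrt d/\rho)$.
\end{theorem}
\begin{proof}
Use a cloud with $\gamma=1/4$ around $\mu\in[0,4\rho]^d$. All its points are core. Let $Y_j=1$ if some span contains a location whose $j$-th coordinate exceeds $2\rho$. Then $\E[Y_j]\ge0.9$ at $\mu_j=4\rho$ and $\E[Y_j]\le0.1$ at $\mu_j=0$. Apply Lemma~\ref{lem:fp}.
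\end{proof}

We turn to labels. Below ratio $6$, many well-separated groups of users can each probe one coordinate of the cloud, by checking whether they have been merged with it.

\begin{theorem}\label{thm:lower}
Let $n\ge1000$, $\eps\le1$, $\delta\le1/n$, $1\le\rho<6$ and $\tau<m$. If an $(\eps,\delta)$-JDP mechanism for $n$ users in $\ell_\infty^n$ is $(\rho,\tau;0.01)$-accurate, then
\[
m=\Omega\big((6-\rho)^{2/3}\,n^{1/3}\big).
\]
If moreover $\rho<3$, then $m>n/2-1$.
\end{theorem}
\begin{proof}
For the first claim we may assume $m\le n/8$. Let $d=\lfloor(n-4)/m\rfloor-2$, so that $d\ge n/(2m)$ and $(d+2)m+4\le n$. Let $\gamma=(6-\rho)/40\le1/8$ and $r=3-3\gamma$. We use coordinates $0,\dots,d$, with unit vectors $e_0,\dots,e_d$.

For $j=0,\dots,d$, place a \emph{stack} of $m$ users at $w_j=2re_j$. Place $m$ further users as a cloud around $(\mu_1,\dots,\mu_d)\in[\gamma,r-\gamma]^d$, with their $0$-th coordinate fixed to $\mu_0=r-\gamma$. The remaining users, of whom there are at least four, are absent. The cloud lies in $[0,r]^{d+1}$, and every point $h$ of this cube has $\dist(h,w_j)=2r-h_j$.

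For $j\ge1$, let $Y_j=1$ if all users of stacks $0$ and $j$ have the same nonzero label. The vector $Y$ depends only on the outputs of stack users. By joint privacy, it is $(1,\delta)$-DP as a function of the cloud.

Suppose $\mu_j=\gamma$. Stack $j$ is at distance at least $2r-2\gamma=6-8\gamma\ge\rho$ from the cloud, and at distance $2r$ from the other stacks. So it is a component of $G_\rho$ on its own, and accuracy gives $\E[Y_j]\le0.01$.

Suppose $\mu_j=r-\gamma$, so that $\dist(\mu,w_j)=3-2\gamma$. Add a user $x$ on the segment from $\mu$ to $w_j$, at distance $1-3\gamma/2$ from $\mu$, and a user $y$ halfway between $x$ and $w_j$. Then $x$ is at distance less than $1$ from the whole cloud, and $y$ is at distance $1-\gamma/4$ from both $x$ and $w_j$. Add two users between $\mu$ and $w_0$ in the same way. The cloud, the two stacks and the four new users are now all core and belong to one $(1,m)$-cluster. Hence $Y_j=1$ with probability at least $0.99$. This event does not involve the outputs of the four new users. Deleting them one at a time shows that, on the original dataset,
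\[
\E[Y_j]\ge e^{-4}\big(0.99-(1+e+e^2+e^3)\delta\big)\ge0.017 .
\]
Lemma~\ref{lem:fp} with $c=0.007$ now gives $m=\Omega(\gamma\sqrt{n/m})$, which is the first claim.

The second claim follows from the bridge argument of~\cite{QY25}. If $2m+2\le n$, place two stacks at distance $\rho$. They share a nonzero label with probability at most $0.01$. Two more users that trisect the gap join the stacks into one $(1,m)$-cluster. Deleting these two shows that the same probability is at least $0.99e^{-2}-\delta>0.01$, a contradiction.
\end{proof}

\section{JDP-DBSCAN on a Private Partition}\label{sec:upper}
This section proves the main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge4$, $0<\eps\le1$ and $0<\delta,\beta\le1/2$. In every metric space there are $(\eps,\delta)$-JDP mechanisms for $(\alpha,m)$-DBSCAN, using only pairwise distances and $O(n^2\polylog n)$ time, that are
\begin{enumerate}
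\item[(a)] $(6,\tau;\beta)$-accurate with $\tau=3\Lambda^2$, provided $m\ge\Lambda^9$;
\item[(b)] $(3,\tau;\beta)$-accurate with $\tau=\Lambda^9\lceil n^{1/3}\rceil+6\Lambda\lceil\sqrt m\rceil$, provided $m\ge2\tau$.
\end{enumerate}
\end{theorem}

Both mechanisms follow Algorithm~\ref{algo}. Put $k=\Lambda^3$ if $\rho=6$, and $k=\Lambda^3\lceil n^{1/3}\rceil$ if $\rho=3$.

\begin{algorithm}[htbp]
\caption{JDP Approximate DBSCAN}\label{algo}
\begin{algorithmic}[1]
\Require Distances between the users, $m$, ratio $\rho\in\{3,6\}$, parameters $\eps,\delta,\beta$
\Ensure One label for each user
\State Find a set $Q$ of $(\rho,m-\tau)$-core users that contains all $(1,m)$-core users (Lemma~\ref{lem:filter})
\State Partition the induced graph $G_\rho[Q]$ into classes (Theorem~\ref{thm:partition}), and name the classes
\State Merge classes into groups along large matchings in $G_3$
\State Let each user of $Q$ adopt a group that is well represented within distance $1$
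\State Send each user of $Q$ the label of its group, and all other users the label $0$
\end{algorithmic}
\end{algorithm}

Line 2 uses the following result, proved in Section~\ref{sec:partition}.

\begin{theorem}[Clique Partition]\label{thm:partition}
Let $G$ be a graph on a set of users, such that deleting a user from the state deletes its vertex and changes nothing else. There is a sequence of $2L(\lfloor\log_2n\rfloor+1)+1$ steps that writes a class identifier in the record of each vertex and ensures that
\begin{enumerate}
\item every class lies within one connected component of $G$, and
\item every clique of $G$ meets at most $\Lambda^4$ classes.
\end{enumerate}
Each step succeeds with conditional probability at least $1-\zeta$, and the total time is $O(n^2\polylog n)$.
\end{theorem}

This explains the ratio. The neighborhoods of two adjacent core users are within distance $3$ of each other, so merging has to examine distances up to $3$. The users within distance $3$ of any one user form a clique of $G_6$. Once $G_6[Q]$ has been partitioned, each user can therefore influence only a few merging decisions.

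\subsection{Superset of Core Points}
We first certify the users in very dense regions. Each round lowers the density of the remaining users, which permits less noise in the next round.

\begin{lemma}[Thinning]\label{lem:thin}
Let $b\ge16\Lambda^2$. There are $L+1$ steps that compute a set $U$ and ensure that $f_\rho(u)\ge b$ for $u\notin U$, and $|\B(u,\rho)\cap U|\le b+3\Lambda\sqrt b$ for $u\in U$.
\end{lemma}
\begin{proof}
Start with all present users in $U$. Let $D_1=n$ and $D_{i+1}=b+2\Lambda\sqrt{D_i}$. In round $i=1,\dots,L+1$, estimate $|\B(u,\rho)\cap U|$ for each $u\in U$, addressed to $u$, with spread $D_i$. Then remove from $U$ the users whose estimate is at least $b+\Lambda\sqrt{D_i}$.

We claim that before round $i$ all these counts are at most $D_i$. This is clear for $i=1$. Given the claim for $i$, the spread is indeed $D_i$: deleting $z\in U$ affects only the users of $\B(z,\rho)\cap U$, and deleting $z\notin U$ affects nobody. If the round succeeds, the removed users have count at least $b$, and the others have count less than $D_{i+1}$. This proves the claim for $i+1$.

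The ratios $x_i=D_i/b$ satisfy $x_{i+1}\le1+\sqrt{x_i}/2\le\max\{2,\sqrt{x_i}\}$. Hence $x_{L+1}\le2$, and $D_{L+2}\le b+2\Lambda\sqrt{2b}\le b+3\Lambda\sqrt b$.
\end{proof}

Testing the remaining users independently would cost an error of about $\Lambda\sqrt m$. To remove the dependence on $m$, we let nearby users share a decision.

\begin{lemma}[Shared Tests]\label{lem:cell}
Let $m>3\Lambda^2$, and let $W$ be a set of users on which the relation $\dist(u,v)<2r$ is transitive. There are three steps that accept some users of $W$ and ensure that every $u\in W$ with $f_r(u)\ge m$ is accepted, and that every accepted $u$ has $f_{3r}(u)\ge m-3\Lambda^2$.
\end{lemma}
\begin{proof}
Call the components of $G_{2r}[W]$ \emph{cells}. They are cliques, so naming them is safe. For every present $z$, the set $\B(z,r)\cap W$ lies in a single cell.

Put $a=m-3\Lambda^2$. For each name, with cell $Z$, define
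\[
h(Z)=\max\{j\in\mathbb Z_{\ge0}:\text{at least $j$ users $u\in Z$ have }f_r(u)\ge a+j\}.
\]
Deleting $z$ can affect only the cell that meets $\B(z,r)$. That cell loses at most one member, and each of its counts falls by at most $1$, so $h$ falls by at most $1$. Estimate these values on the board with spread $1$. If the estimate for $Z$ exceeds $\Lambda$, accept all of $Z$. In that case $h(Z)\ge1$, so some $v\in Z$ has $f_r(v)>a$. Every $u\in Z$ has $\B(v,r)\subseteq\B(u,3r)$, and hence $f_{3r}(u)>a$.

Each other cell has $h(Z)\le2\Lambda$. So at most $2\Lambda$ of its users have a positive value of
\[
q_u=(f_r(u)-a-2\Lambda)_+ .
\]
Deleting $z$ changes $q_u$ only if $q_u>0$ and $u\in\B(z,r)$. We can thus estimate $q_u$ for the users of these cells, addressed to $u$, with spread $2\Lambda$ and error at most $\Lambda\sqrt{2\Lambda}\le\Lambda^2$. Accept $u$ if its estimate exceeds $\Lambda^2$. Such a user has $q_u>0$, so $f_r(u)>a$. Conversely, $f_r(u)\ge m$ implies $q_u\ge3\Lambda^2-2\Lambda>2\Lambda^2$, so $u$ is accepted.
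\end{proof}

The set $Q$ must contain the core users and also many of their neighbors, who will witness connectivity.

\begin{lemma}\label{lem:filter}
In either case of Theorem~\ref{thm:main}, there are at most $L+10$ steps that compute a set $Q$ and ensure that
\begin{enumerate}
\item every user of $Q$ is $(\rho,m-\tau)$-core, and
\item every $(1,m)$-core user $x$ lies in $Q$ and has $|\B(x,1)\cap Q|\ge\Lambda^6k/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Ratio 3.} Here $6\Lambda\sqrt m\le\tau\le m/2$, so $m-\tau\ge72\Lambda^2$. Apply Lemma~\ref{lem:thin} with $b=m-\tau$. For every $z$, the users of $\B(z,1)\cap U$ are pairwise at distance less than $3$, so they number at most $b+3\Lambda\sqrt m\le m-\tau/2$. Estimate $f_1(u)$ for $u\in U$, addressed to $u$, with spread $m$ and error at most $\tau/6$. Let $Q$ consist of the users outside $U$ and those whose estimate is at least $m-\tau/2$. Property~1 holds, and $Q$ contains every $(1,m)$-core user $x$. Also, at least $\tau/2\ge\Lambda^6k/4$ users of $\B(x,1)$ lie outside $U$.

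\textbf{Ratio 6.} Apply Lemma~\ref{lem:thin} with $b=m$. Then $|\B(u,6)\cap U|\le1.1m$ for $u\in U$, and consequently $|\B(z,3)\cap U|\le1.1m$ for every $z$. In three steps, estimate $f_3(u)$, $f_1(u)$ and $|\B(u,2)\cap U|$ for $u\in U$, addressed to $u$. Each step has spread $1.1m$ and error at most $0.05m$. Define the following sets.
\begin{itemize}
\item $Q_0$ consists of the users outside $U$ and those whose first estimate is at least $1.05m$. They all have $f_6\ge m$.
\item $W_1$ consists of the users of $U\setminus Q_0$ whose second estimate is at least $0.9m$. They have $f_1\ge0.85m$ and $f_3\le1.1m$.
\item $W_2$ consists of the users $u\in U$ whose third estimate is at least $0.7m$. They have $|\B(u,2)\cap U|\ge0.65m$.
\end{itemize}

For $r=1,2$, the relation $\dist<2r$ is transitive on $W_r$. Indeed, let $u,v,w\in W_r$ with $\dist(u,v)<2r$ and $\dist(v,w)<2r$. If $r=1$, then $\B(u,1)$ and $\B(w,1)$ are subsets of $\B(v,3)$. If $r=2$, then $\B(u,2)\cap U$ and $\B(w,2)\cap U$ are subsets of $\B(v,6)\cap U$. In both cases, two sets of size at least $0.65m$ lie in a set of size at most $1.1m$. They intersect, so $\dist(u,w)<2r$.

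Apply Lemma~\ref{lem:cell} to $W_1$ with $r=1$ and to $W_2$ with $r=2$. Let $Q$ consist of $Q_0$ and all accepted users. Property~1 follows because $3r\le6$.

Let $x$ be $(1,m)$-core. If $x\notin Q_0$, then $x\in W_1$, and $x$ is accepted. Since $\Lambda^6k\le m$, it remains to find $m/4$ users of $Q$ in $\B(x,1)$. We are done if $m/4$ users of $\B(x,1)$ lie outside $U$. Otherwise $|\B(x,1)\cap U|\ge0.75m$. Every $u\in\B(x,1)\cap U$ has $\B(u,2)\supseteq\B(x,1)$, so $u\in W_2$ and $f_2(u)\ge m$. All these users are accepted.
\end{proof}

\subsection{Merge Classes into Clusters}

\begin{lemma}\label{lem:merge}
Suppose $Q$ is as in Lemma~\ref{lem:filter}, and that $G_\rho[Q]$ has been partitioned into named classes as in Theorem~\ref{thm:partition}. Then two more steps ensure a $(\rho,\tau)$-approximate labeling.
\end{lemma}
\begin{proof}
\textbf{Merging.} For distinct classes $A,A'$, let $\nu(A,A')$ be the size of the greedy matching among the edges of $G_3$ between $A$ and $A'$, scanned in a fixed order of user pairs.

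Deleting a user $z$ lowers $\nu$ by $0$ or $1$. To see this, compare the scan with a second scan in which $z$ is marked as used from the start, and which finds $\nu'$ edges. The two sets of used vertices always differ in exactly one vertex. Indeed, the scans can disagree only on an edge at that vertex, and then the difference moves to the other end of the edge. At the end, $2\nu$ and $2\nu'+1$ differ by $1$, as required.

Estimate $(\nu(A,A')-k)_+$ on the board for all pairs of names. We claim that the spread is $k^2/\Lambda^2$. Deleting $z\in A$ affects only pairs containing $A$, and deleting a user outside $Q$ affects none.
\begin{itemize}
\item If $\rho=6$, the other class of an affected pair must meet $\B(z,3)\cap Q$. This is a clique of $G_6[Q]$, so there are at most $\Lambda^4=k^2/\Lambda^2$ such classes.
\item If $\rho=3$, the other class must have more than $k$ users, since otherwise the statistic is $0$ before and after the deletion. There are at most $n/k\le k^2/\Lambda^2$ such classes.
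\end{itemize}
The error is thus at most $k$. Link two names if their estimate exceeds $k$, and call the connected components of the links \emph{groups}. The label of a group is its smallest name. Linked classes are joined by an edge of $G_3$, so every group lies within one component of $G_\rho[Q]$. Moreover:
\begin{quote}
$(*)$ If $X\subseteq A$ and $X'\subseteq A'$ have at least $4k$ users each, and all distances between $X$ and $X'$ are less than $3$, then $A$ and $A'$ are in the same group.
\end{quote}
This is trivial if $A=A'$. Otherwise a maximal matching covers all of $X$ or all of $X'$, so $\nu(A,A')\ge4k$ and the estimate is at least $2k$.

\textbf{Adopting.} For each $u\in Q$ and each name $A$ outside the group of $u$'s class, address to $u$ the statistic
\[
q_{u,A}=\big(|A\cap\B(u,1)|-4k\big)_+ .
\]
Deleting $z$ changes $q_{u,A}$ only if $z\in A$, $u\in\B(z,1)$ and $|A\cap\B(u,1)|>4k$. Let $A'$ be the class of such a user $u$. All distances between $A\cap\B(u,1)$ and $A'\cap\B(z,1)$ are less than $3$. Since $A$ and $A'$ are in different groups, $(*)$ implies $|A'\cap\B(z,1)|<4k$. The clique $\B(z,1)\cap Q$ meets at most $\Lambda^4$ classes, so there are at most $4k\Lambda^4$ such users $u$.

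Estimate these statistics with spread $4k\Lambda^4$. Since $k\ge\Lambda^3$, the error is at most $2\Lambda^3\sqrt k\le\theta$, where $\theta=2\Lambda^{3/2}k$. If some estimate of $u$ exceeds $\theta$, then $u$ takes the label of the group of the first such $A$. Otherwise it takes the label of its own group. Users outside $Q$ take the label $0$.

\textbf{Accuracy.} A user who adopts the group of $A$ has $q_{u,A}>0$, so it is within distance $1$ of a member of $A$. Hence the users with a given nonzero label lie in one component of $G_\rho[Q]$. All users of $Q$ are $(\rho,m-\tau)$-core, so the second condition of Definition~\ref{def:sand} holds.

Let $x$ be $(1,m)$-core. We claim that $x$ receives the label of the group of a class $A_x$ with $|A_x\cap\B(x,1)|\ge4k$. This is clear if $x$ adopts a group. Suppose it does not. The clique $\B(x,1)\cap Q$ has at least $\Lambda^6k/4$ users, so some class $A$ contains at least $\Lambda^2k/4>4k+2\theta$ of them. If $A$ were outside the group of $x$, the estimate of $q_{x,A}$ would exceed $\theta$. So we can take $A_x=A$.

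Finally, let $x,y$ be $(1,m)$-core with $\dist(x,y)<1$. All distances between $\B(x,1)$ and $\B(y,1)$ are less than $3$. By $(*)$, $A_x$ and $A_y$ are in the same group, so $x$ and $y$ have the same nonzero label. Following paths of core users gives the first condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{algo} has at most $2L(\lfloor\log_2n\rfloor+1)+L+14<T$ steps, and its schedule depends only on public parameters. All steps succeed with probability at least $1-T\zeta\ge1-\beta$. In that event, Lemma~\ref{lem:filter}, Theorem~\ref{thm:partition} and Lemma~\ref{lem:merge} show that all steps are safe and that the labeling is $(\rho,\tau)$-approximate. Privacy follows from Lemma~\ref{lem:comp}. Each step outside Theorem~\ref{thm:partition} takes $O(n^2)$ time. In particular, one scan of the user pairs computes all the greedy matchings.
\end{proof}

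\begin{corollary}\label{cor:table}
The bounds in Table~\ref{tab:main} hold.
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, note that Definition~\ref{def:sand} only weakens as $\rho$ and $\tau$ grow. For $\rho\ge6$, use Theorem~\ref{thm:main}(a) with $m=\Lambda^9$. For $\rho\ge3$, use Theorem~\ref{thm:main}(b) with $m=4\Lambda^9\lceil n^{1/3}\rceil$. For $\rho<3$, take $m=n+1$ and label everybody as noise.
\end{proof}

\begin{remark}
The labels also support public output. One more step, of spread $1$, writes on the board the number of users with each nonzero label, with error at most $\Lambda$. By Lemma~\ref{lem:comp}, this list of cluster sizes is $(\eps,\delta)$-DP in the ordinary sense.
\end{remark}

\section{A Jointly Private Graph Partition}\label{sec:partition}
It remains to prove Theorem~\ref{thm:partition}. We need densely connected users to agree on an identifier that cannot be traced to any one of them.

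\subsection{Avalanches}\label{sec:avalanche}
A \emph{wiring} on a set $S$ of users consists of a set $V$ of at most $n^2$ \emph{nodes} and, for each $u\in S$, a nonempty set of \emph{triggers} $I_u\subseteq V$ and a set of \emph{targets} $O_u\subseteq V$. We require $V=\bigcup_uI_u$. Deleting a user $z$ removes $z$ and the nodes that are triggers of $z$ alone, and changes nothing else. Two users are \emph{connected} if they are joined by a chain of users in which consecutive sets $I_u\cup O_u$ intersect. The main example is the wiring of a graph, where $V=S$, $I_u=\{u\}$, and $O_u$ is the set of neighbors of $u$.

Given a public bound $\Delta\ge1$, set
\[
\lambda=\frac{2\ln(1/\zeta)}{\eps_0},\qquad\eta=\frac1{4\lambda\sqrt\Delta},\qquad w=\frac\zeta{3n^4}.
\]
Algorithm~\ref{algo:av} is our third kind of step.

\begin{algorithm}[htbp]
\caption{Avalanche}\label{algo:av}
\begin{algorithmic}[1]
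\Require A wiring on $S$, bound $\Delta$
\Ensure A stamp in the record of each user of $S$
\State Start at time $0$ with all nodes unfired and all users asleep
\While{some node is unfired}
\State Each unfired node $v$ fires at rate $e^{\eta c_v}$, where $c_v$ counts the awake users $u$ with $v\in O_u$
\State When $v$ fires, every sleeping user $u$ with $v\in I_u$ wakes up
\EndWhile
\State Let $t_v$ be the firing time of node $v$, and $t_u=\min_{v\in I_u}t_v$ the waking time of user $u$
\State Draw $\sigma$ uniformly from $[0,w)$, and define the stamp of a user or node $x$ as $\lfloor(t_x+\sigma)/w\rfloor$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:av}
The avalanche is safe if $|O_u|\le\Delta$ for all $u\in S$. With probability at least $1-\zeta$ it succeeds, meaning that
\begin{enumerate}
\item users with equal stamps are connected, and
\item for every node $v$, at most $\Lambda\sqrt\Delta$ of the users $u$ with $v\in O_u$ and $t_u\le t_v$ have a stamp different from that of $v$.
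\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Privacy.} Deleting a user outside $S$ has no effect, so fix $z\in S$. Call the process \emph{muted} if $O_z$ is replaced by the empty set. In the muted process, $z$ and the nodes that trigger only $z$ influence nothing else. So the stamps of the other users have the same law as after deleting $z$. It suffices to compare the firing times of the real and muted processes.

Couple the two processes to agree up to the stopping time $t_z$, and condition on this history. The muted process can be continued as follows. Give each unfired node $v$ an independent exponential variable $E_v$ of rate $1$. Fire $v$ when the integral of its muted rate, taken from $t_z$ onward, reaches $E_v$. In the real process, the rate of each $v\in O_z$ is $e^\eta$ times its muted rate from $t_z$ onward. So the real process is produced by the \emph{same} deterministic rule, with $E_v$ replaced by $e^{-\eta}E_v$ for $v\in O_z$. We therefore only have to compare two products of at most $\Delta$ exponential distributions, one with rates $1$ and one with rates $e^\eta$.

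Let $p,p'$ be these two exponential densities, in either order. The rate of $p'$ is $e^\vartheta$ times that of $p$, with $|\vartheta|=\eta$. Put $y=\lambda(e^\vartheta-1)$, so that $|y|\le2\lambda\eta\le1/2$. Direct integration gives
\[
\ln\E_{X\sim p}\Big[\Big(\frac{p(X)}{p'(X)}\Big)^\lambda\Big]=-\lambda\vartheta-\ln(1-y)\le(y-\lambda\vartheta)+y^2\le\lambda\eta^2+4\lambda^2\eta^2\le\frac5{16\Delta}.
\]
By Markov's inequality, the likelihood ratio of the products exceeds $e^{\eps_0}$ with probability at most $e^{5/16-\lambda\eps_0}=e^{5/16}\zeta^2\le\zeta$. This holds in both orders, so the products are $(\eps_0,\zeta)$-indistinguishable.

\textbf{Separation.} The connected parts of the wiring evolve independently. In a part with $N\le n^2$ nodes, the first firing time is exponential with rate $N$. It is independent of which node fires first and of all later times measured from that moment. Hence each $t_u$ has a density bounded by $n^2$. Two users in different parts thus wake within time $w$ of each other with probability at most $2wn^2$. By a union bound over pairs, property~1 fails with probability at most $wn^4=\zeta/3$.

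\textbf{Agreement.} Let $j=\lfloor\Lambda\sqrt\Delta\rfloor$ and $g=\zeta w/(3n^2)$. Then $\eta j\ge\Lambda/(8\lambda)\ge(C/16)\ln(n/\zeta)$. Once $c_v\ge j$, the node $v$ stays unfired for a further time $g$ with probability at most $\exp(-ge^{\eta j})$. For large $C$ this is at most $\zeta/(3n^2)$. So, except with probability $\zeta/3$, every node $v$ is targeted by fewer than $j$ users who woke before $t_v-g$.

The shift $\sigma$ is independent of the firing times. The probability that some interval $[t_v-g,t_v]$ contains a boundary between stamps is therefore at most $n^2g/w=\zeta/3$. Outside these two events, property~2 holds.
\end{proof}

\subsection{From Avalanches to the Partition}
On a graph of maximum degree $\Delta$, an avalanche leaves only $\Lambda\sqrt\Delta$ edges per vertex whose ends disagree. We iterate on these edges, which takes a square root of the degree each time. A last avalanche then reconciles the stamps that the users have collected.

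\begin{proof}[Proof of Theorem~\ref{thm:partition}]
We make $J=\lfloor\log_2n\rfloor+1$ passes. Initially all vertices are \emph{unfinished}. Let $K=6L\Lambda$, $\Delta_1=n$ and $\Delta_{i+1}=K\sqrt{\Delta_i}$. Then $\Delta_{L+1}\le K^2n^{2^{-L}}\le2K^2$.

\textbf{One pass.} Let $S$ be the set of unfinished vertices. During the pass they collect \emph{tokens}. At any moment, let $H$ be the graph on $S$ consisting of the edges of $G$ whose ends have no token in common. Whether $uv$ is an edge of $H$ depends only on its presence in $G$ and on the records of $u$ and $v$. So deleting a user just deletes its vertex from $H$. For $i=1,\dots,L$, perform two steps.
\begin{enumerate}
\item Run an avalanche on the wiring of $H$ with bound $\Delta_i$. Each vertex of $S$ receives a token consisting of the pass number, $i$, and its stamp.
\item Estimate the degree of each vertex in the updated $H$, addressed to that vertex, with spread $\Delta_i$. Drop from $S$ the vertices whose estimate exceeds $(4L+1)\Lambda\sqrt{\Delta_i}$.
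\end{enumerate}
At the end of the pass, the vertices still in $S$ become finished and keep their $L$ tokens. The dropped vertices discard theirs.

Suppose $H$ has maximum degree at most $\Delta_i$ before round $i$, as it does for $i=1$. Then both steps are safe. After the avalanche, charge each remaining edge to the end that fired later. By Lemma~\ref{lem:av}, at most $\Lambda\sqrt{\Delta_i}\,|S|$ edges remain. A dropped vertex has degree more than $4L\Lambda\sqrt{\Delta_i}$, so at most $|S|/(2L)$ vertices are dropped. Every other vertex has degree at most $(4L+2)\Lambda\sqrt{\Delta_i}\le\Delta_{i+1}$, which continues the induction.

A pass therefore finishes at least half of the unfinished vertices, and after $J$ passes all vertices are finished. By property~1 of Lemma~\ref{lem:av}, the holders of any one token lie in a single component of $G$.

\textbf{Few tokens cover a clique.} Let $X$ be a clique of $G$, and let $X'$ be the set of its vertices that finish in a given pass. Choose a maximal subset $Y\subseteq X'$ whose members have pairwise disjoint sets of tokens. Then $Y$ is a clique in the final graph $H$ of that pass, so $|Y|\le2K^2+1$. By maximality, every vertex of $X'$ shares a token with a member of $Y$. Summing over the passes, there is a set of at most $JL(2K^2+1)$ tokens such that every vertex of $X$ holds one of them.

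\textbf{Reconciling the tokens.} Form a wiring whose nodes are the tokens held by at least one vertex. There are at most $nL\le n^2$ of them. Let both $I_u$ and $O_u$ be the set of tokens of $u$. Run an avalanche with bound $L$, which is safe, and use the stamps as class identifiers.

Users with equal stamps are joined by a chain of shared tokens, so they lie in one component of $G$. This is the first property.

Every holder $u$ of a token $v$ has $v\in O_u$ and $t_u\le t_v$. By Lemma~\ref{lem:av}, all but at most $\Lambda\sqrt L$ holders receive the stamp of $v$. So the holders of one token meet at most $\Lambda\sqrt L+1$ classes. The number of classes that meet the clique $X$ is thus at most
\[
JL(2K^2+1)(\Lambda\sqrt L+1)\le146\,JL^{7/2}\Lambda^3\le\Lambda^4 .
\]
The last inequality holds for large $C$, since $\Lambda\ge10\,CJL\ln^2n$ and $L^{5/2}=O(\ln^2n)$. Given that all steps succeeded, this argument is deterministic, so it applies to all cliques at once.

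\textbf{Time.} There are $2LJ+1$ steps. To simulate an avalanche, repeatedly draw the next firing node with probability proportional to its rate, and advance the clock by an exponential variable with the total rate. This takes $O(|V|^2+\sum_u(|I_u|+|O_u|))=O(n^2L^2)$ time per avalanche.
\end{proof}

\section{Discussion}
Our mechanisms complement that of~\cite{QY25}, which runs in linear time, satisfies pure DP and has a public output in constant-dimensional Euclidean space. Ours apply to every metric, but they need $\delta>0$ and a confidential message to each user. The requirement $m\ge\Lambda^9$ is far too large for practice, and we have not optimized the exponent. The threshold $6$ is a worst case over metric spaces, and particular spaces may allow a smaller ratio. We leave open the optimal dependence on $\eps$ and $\log n$ at ratio $6$, and whether a constant ratio with polylogarithmic error is possible in every metric space under pure JDP.

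\end{document}
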